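\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,natbib}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\V}{\mathbf{V}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\MI}{MI}

\title{How many principal components the core variables can explain\\ in polynomial models with Gaussian factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A few original variables may explain many principal components through nonparametric relationships. We determine how many, when the variables are polynomials of degree at most $m$ in any number of independent Gaussian factors. For any $d$ variables, the nonparametric $R^2$ values of all the principal components add up to at most $C_md^m$, and the exponent is sharp. For fixed $m$, this gives two ways to match the mean squared reconstruction error of the best $d$ variables without searching for them. Linear regression on $O(d^m/\varepsilon)$ variables, selected from a sample in polynomial time, comes within a factor $1+\varepsilon$. At the population level, nonparametric regression on $O(d\varepsilon^{-1}\log^{m+1}(2/\varepsilon))$ randomly drawn variables comes, on average, within $\varepsilon$ times the total variance. The results rest on a decoupling theorem: a standard Gaussian vector of any dimension can be made independent of $d$ given polynomials of bounded degree by moving it a root mean square distance $O(\sqrt d)$.
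\end{abstract}

\section{Introduction}

Principal components analysis (PCA) summarizes a random vector by a few linear combinations, each of which usually involves every variable. A subset of the original variables is easier to interpret and cheaper to measure. The purpose of this article is to determine how much of the principal components a subset of a given size can carry when nonlinear relationships are allowed.

Most of the literature uses only the covariance matrix. \citet{McCabe} introduced principal variables, from which the others are predicted by linear regression. \citet{SH} showed that this is the problem known as column subset selection. \citet{FKV} obtained additive error bounds for it by sampling columns in proportion to their squared norms. \citet{DRVW} obtained relative error bounds by volume sampling, and \citet{GS} proved that about $q/\varepsilon$ variables come within a factor $1+\varepsilon$ of the error of $q$ principal components.

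\citet{GG}, adapting an idea of \citet{FJS}, proposed the blinding procedure. It replaces each discarded variable by its conditional expectation given the retained ones, and compares the new principal components with the original ones. They proved consistency for a fixed number of variables. In simulations based on $V_1$, $|V_1|$, $V_2$ and $V_1V_2$, with Gaussian hidden factors, their procedure chose better subsets than the covariance methods. It requires a search over subsets and nonparametric regressions that suffer from the curse of dimensionality. This raises two questions. How large can the advantage of the nonparametric approach be? Can its error be attained without the search?

In general the advantage is unlimited, because one real variable can encode many others. We answer both questions for polynomial factor models \citep{McDonald,YA} with Gaussian factors, using explained variance as the criterion. The number of factors and the coefficients are arbitrary, and the noise may be arbitrarily small or absent. In degree $m$, we show that $d$ variables explain at most $C_md^m$ principal components, and that this order is attained. Their reconstruction error can be nearly matched by a linear method with order $d^m$ variables, or by nonparametric regression on order $d$ variables drawn at random. The last statement allows Lipschitz link functions, so it covers the simulation model of Gimenez and Giussani.

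The main difficulty is to understand a Gaussian vector conditioned on the exact values of $d$ polynomials. It lives on an algebraic set whose degree can be exponential in $d$, and it favours the places where the Jacobian is small. We prove that, on average, its law is within Wasserstein distance $O(\sqrt d)$ of the unconditional one, as it is for $d$ linear functions. In particular, an $O(\sqrt d)$ neighbourhood of a typical fibre contains most of the Gaussian measure. The waist theorem of \citet{Gromov} gives this for one fibre of a continuous map, and \citet{AG} showed, on the sphere, that most fibres of such a map can have small volume. Dimension-free regularity of polynomial images under a nondegeneracy condition is studied by \citet{KZ}. Our statement concerns the conditional laws and needs no such condition.

The proofs borrow several ideas. Choosing a point in each fibre by Lagrange multipliers and counting with B\'ezout's theorem is standard in quantitative Sard theory \citep{YC,LRT} and, for one polynomial, in bounds for gradient trajectories \citep{DK}. We apply it in the cotangent bundle, where the symplectic form removes all dependence on the size of the Jacobian. Our reduction of the dimension extends the use of random Gaussian circles by \citet{Kane} to spheres. The coupling is built from F\"ollmer's drift \citep[see][]{Lehec}. Random subsets are analyzed by the chain rule argument behind the pinning lemma \citep{Montanari,RT}.

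Section 2 contains the definitions and the results, first in a population version and then in an empirical version. Section 3 gives examples on the sharpness of the bounds and the role of the assumptions. Section 4 concludes. All the theorems are proved in the Appendix.

\section{Blinding in factor models: Definitions and properties}

We first state the results for the distribution of the data, and then give a procedure based on a sample. The letter $C$ denotes a universal constant, which may change from line to line. Subscripts, as in $C_m$, list the only quantities on which a constant depends.

\subsection{Population version}

Let $\X=(X[1],\dots,X[p])$ have a positive definite covariance matrix $\Sigma$, with eigenvalues $\lambda^1\ge\dots\ge\lambda^p$ and orthonormal eigenvectors $\alpha^1,\dots,\alpha^p$. For $I\subset\{1,\dots,p\}$, write $\X[I]=(X[i],\,i\in I)$. The blinded vector is $\mathbf Y^I=\E(\X\mid\X[I])$. The proportion of the $k$-th principal component explained by the variables in $I$ is
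\[
R_k^2(I)=\frac{\Var\langle\alpha^k,\mathbf Y^I\rangle}{\lambda^k}\in[0,1].
\]
The variance lost by blinding, and its smallest value over subsets of at most $d\ge1$ variables, are
\begin{equation}\label{loss}
L(I)=\E\|\X-\mathbf Y^I\|^2=\sum_{k=1}^p\lambda^k\{1-R_k^2(I)\},\qquad L_d^*=\min_{|I|\le d}L(I).
\end{equation}

\medskip
\noindent\textbf{Remark:} \citet{GG} use the objective $h^k(I)=\|\alpha^k-\alpha^k_I\|^2$, where $\alpha_I^k$ is the $k$-th eigenvector of $\Cov(\mathbf Y^I)$. The matrix $\Sigma-\Cov(\mathbf Y^I)$ is positive semidefinite with trace $L(I)$. If $\lambda^k$ is at distance $g_k>0$ from the other eigenvalues, the Davis--Kahan bound \citep[Corollary 1]{YWS} therefore gives $h^k(I)\le 8L(I)^2/g_k^2$ for a suitable choice of sign. A small loss thus forces a small angle. The converse fails, since the angle ignores the size of $\mathbf Y^I$. Our comparisons with the best subset refer to $L$.

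\medskip
Let $\V=(V_1,\dots,V_D)$ be a standard Gaussian vector of hidden factors. Noise terms are counted among the factors, and $D$ is arbitrary. Fix an integer $m\ge1$.

\medskip
\noindent\textbf{Assumption H1.} Each $X[i]$ is a polynomial in $\V$ of degree at most $m$.

\medskip
\noindent\textbf{Assumption H2.} Each $X[i]$ has the form $\varphi_i(Q_i(\V))$, where $Q_i:\R^D\to\R^s$ is a polynomial map of degree at most $m$, the function $\varphi_i$ is $1$-Lipschitz, and $\tr\Cov(Q_i(\V))\le b^2\Var(X[i])$.

\medskip
H1 implies H2 with $s=b=1$. The polynomials, the links and $D$ need not be known. We write
\[
\kappa_m=m^2\log(2m).
\]
Our first theorem describes what $d$ polynomials reveal about the factors. Mutual information is denoted by $\MI$.

\begin{thm}\label{decouple}
Let $P:\R^D\to\R^d$ be a polynomial map of degree at most $m$. On an extension of the probability space there is a standard Gaussian vector $\widetilde\V$, independent of $P(\V)$, such that
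\begin{equation}\label{coupling}
\bigl(\E\|\V-\widetilde\V\|^u\bigr)^{1/u}\le Cm\sqrt{d\log(2m)+u}\qquad\text{for all }u\ge1.
\end{equation}
Moreover, let $0<\rho<1$ and $\V^\rho=\rho\V+\sqrt{1-\rho^2}\,\V^*$, where $\V^*$ is an independent copy of $\V$. Then
\begin{equation}\label{info}
\MI\bigl(\V^\rho;P(\V)\bigr)\le C\kappa_m\,d\,\log\frac1{1-\rho^2}.
\end{equation}
\end{thm}

\begin{proof}
See the Appendix.
\end{proof}

The bounds do not involve $D$ or the coefficients of $P$. Their order in $d$ is optimal. Indeed, if $P(\V)=(V_1,\dots,V_d)$, every admissible $\widetilde\V$ has $\E\|\V-\widetilde\V\|^2\ge2d$, and the information equals $-\frac d2\log(1-\rho^2)$.

\medskip
\noindent\textbf{The number of components explained}

\medskip
The next theorem answers the first question of the Introduction.

\begin{thm}\label{count}
There is a universal constant $C_0$ with the following property. Put $K=\lceil(C_0\kappa_md)^m\rceil$. Under H1, every subset with $|I|\le d$ satisfies
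\begin{equation}\label{main}
\sum_{k=1}^pR_k^2(I)\le K.
\end{equation}
Consequently, $L_d^*\ge\sum_{k>K}\lambda^k$.
\end{thm}

\begin{proof}
See the Appendix.
\end{proof}

For every $d$ and $m$, the left side of (\ref{main}) can be at least $d^m/m!$ (Example 1). The theorem also bears on the choice of $d$. Under H1, explaining $q$ components with average $R^2$ equal to $a$, where $aq\ge2$, takes at least $(aq)^{1/m}/C_m$ variables, whichever regression method is used.

\medskip
\noindent\textbf{Selection without a search}

\medskip
Draw $r$ indices independently of each other and of $\V$, choosing $i$ with probability $\Var(X[i])/\tr\Sigma$. Let $J_r$ be the set of indices drawn. For standardized variables this is uniform sampling.

\begin{thm}\label{random}
Assume H2, let $0<\varepsilon\le1$, and let
\[
r\ge C_{m,s,b}\,\frac d\varepsilon\,\log^{m+1}\frac2\varepsilon .
\]
Then, for every polynomial map $P:\R^D\to\R^{sd}$ of degree at most $m$,
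\begin{equation}\label{features}
\E L(J_r)\le\E\|\X-\E(\X\mid P(\V))\|^2+\varepsilon\tr\Sigma .
\end{equation}
In particular, $\E L(J_r)\le L_d^*+\varepsilon\tr\Sigma$.
\end{thm}

\begin{proof}
See the Appendix.
\end{proof}

Thus, for fixed $m,s,b$ and $\varepsilon$, an exhaustive search saves at most a constant factor in the number of variables, uniformly in $d$, $p$ and $D$. By (\ref{features}), the random variables also compete with any $d$ hidden factors, and with any $d$ polynomial features of the factors of degree at most $m$, even if these are not observed.

\subsection{Empirical version. Selection in polynomial time}

Theorem \ref{random} removes the search, but the regression on $\X[J_r]$ would still have to be estimated. Under H1 we can avoid nonparametric estimation as well, at the price of order $d^m$ variables.

Let $\X_1,\dots,\X_n$ be i.i.d.\ copies of $\X$, independent of $\X$. We use Theorem 1.1 of \citet{GS}. Given a real matrix and positive integers $K\le r$, it finds, deterministically and in polynomially many arithmetic operations, at most $r$ columns with the following property. The squared Frobenius error of projecting the matrix on their span is at most $(r+1)/(r+1-K)$ times that of its best approximation of rank $K$.

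Take $K$ from Theorem \ref{count} and $r=\lceil6K/\varepsilon\rceil$. If $r\ge p$, keep all the variables. Otherwise, apply this algorithm to the centred $n\times p$ data matrix. Call the resulting subset $\hat J$. Regress all the variables on $\X[\hat J]$ by least squares with an intercept, and call the fitted affine map $\hat g$.

\begin{thm}\label{empirical}
Assume H1, and let $0<\varepsilon\le1$ and $0<\delta<1$. If
\[
n\ge C_m\,\varepsilon^{-2}\bigl\{r\log(2p)+\log^{2m}(2/\delta)\bigr\},
\]
then, with probability at least $1-\delta$,
\[
L(\hat J)\le\E\bigl(\|\X-\hat g(\X[\hat J])\|^2\bigm|\X_1,\dots,\X_n\bigr)\le(1+\varepsilon)L_d^*.
\]
\end{thm}

\begin{proof}
See the Appendix.
\end{proof}

The benchmark $L_d^*$ uses the best subset and the true regression functions. For fixed $m$ and $\delta$, the procedure comes within a factor $1+\varepsilon$ of it with $O(d^m/\varepsilon)$ variables and $O(d^m\varepsilon^{-3}\log(2p))$ observations. No smoothness of those regression functions is assumed, and the bound has no additive term.

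\section{Some examples}

\subsection{Example 1}

We first show that the exponent $m$ is sharp. Let the coordinates of $\X$ be the orthonormal Hermite polynomials of degrees $1$ to $m$ in $d$ factors. Then $\Sigma$ is the identity and
\[
p=\binom{d+m}m-1\ge\frac{d^m}{m!}.
\]
The $d$ linear variables determine all the others, so they have $\sum_kR_k^2=p$, and $L_d^*=0$. Linear regression on any $r$ variables leaves an error $p-r$. Hence the order $d^m$ cannot be lowered in Theorem \ref{count}, or in Theorem \ref{empirical} for any method with an affine predictor.

Next, the order $d/\varepsilon$ in Theorem \ref{random} is needed even for Gaussian data. Take $d$ independent groups. Each consists of one standard Gaussian variable and $t$ copies of it with independent $N(0,1)$ errors added. Then $\tr\Sigma=d(2t+1)$ and $L_d^*\le dt$. Fix $r$ and let $t\to\infty$. With probability tending to one, only noisy copies are drawn. If $r_j$ of them belong to group $j$, that group loses at least $(t-r_j)\{1+1/(1+r_j)\}$. By convexity,
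\[
\liminf_{t\to\infty}\frac{\E L(J_r)-L_d^*}{\tr\Sigma}\ge\frac d{2(d+r)}.
\]

\subsection{Example 2}

In the first simulation of \citet{GG}, each variable is one of $V_1$, $|V_1|$, $V_2$, $V_1V_2$ or $0$, up to scale, plus independent Gaussian noise. This model satisfies H2 with $m=s=2$ and $b=3$, for every noise level and any number of repeated variables. The only variables that are not polynomials have the form $|cV_1|+\epsilon$. For these take $Q=\sqrt2\,(cV_1,\epsilon)$ and $\varphi(x,y)=(|x|+y)/\sqrt2$. The ratio of variances is at most $2/(1-2/\pi)<9$. So Theorem \ref{random} applies to this model, and to its analogues with any number of hidden factors.

Theorem \ref{count} does not extend to H2. Let $X[i]=V_1+\frac12|V_1-t_i|$ for distinct $t_1,\dots,t_p$. The slopes lie between $1/2$ and $3/2$, so H2 holds with $m=s=1$ and $b=3$. The covariance matrix is positive definite, and any one variable determines all the others. It therefore has $\sum_kR_k^2=p$.

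\subsection{Example 3}

Some assumption on the law of the factors is also needed. Let $V_1,\dots,V_p$ be independent random signs. Put $X[i]=V_i$ for $i<p$ and $X[p]=\sum_{i\le p}2^{-i}V_i$. All the variables are linear in the factors, but $X[p]$ determines them all, so $L_1^*=0$ and $\sum_kR_k^2(\{p\})=p$. For fixed $r$, we also have $\E L(J_r)/\tr\Sigma\to1$ as $p\to\infty$. The conclusions of Theorems \ref{count} and \ref{random} both fail.

\section{Conclusions}

For polynomials of a fixed degree $m$ in Gaussian factors, the largest number of principal components that $d$ variables can explain has order exactly $d^m$. It does not grow with the number of variables or factors, or as the noise vanishes.

In these models the loss of the best $d$ variables can be approached without finding them. Order $d^m$ variables and linear regression give a relative error bound, with polynomial time and sample size. Order $d$ random variables and nonparametric regression give an additive bound at the population level, which also allows Lipschitz links.

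We have not determined the optimal dependence on $m$, or whether the logarithms in Theorem \ref{random} are needed. Our reduction of the dimension uses rotational invariance, so other continuous laws for the factors would require a further argument.

\appendix
\section*{Appendix: Proofs of the theorems}
\setcounter{section}{1}
\setcounter{equation}{0}
\setcounter{thm}{0}

We write $\mathbb B^N$ for the closed unit ball of $\R^N$, $\omega_N$ for its volume, and $A'$ for the transpose of $A$. The Jacobian matrix of a map $F$ is $\partial F$. For a random vector $Z$ we put $\|Z\|_u=(\E\|Z\|^u)^{1/u}$. Two standard facts will be used repeatedly.

Let $F:\R^a\to\R^a$ be a polynomial map whose components have degrees at most $m_1,\dots,m_a$, with each $m_j\ge1$. By B\'ezout's theorem, each point has at most $m_1\cdots m_a$ preimages at which $\det\partial F\ne0$. The area formula then gives, for every Borel set $E$ and every Borel function $\phi$ with values in $[0,\infty]$,
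\begin{equation}\label{area}
\vol F(E)\le\int_E|\det\partial F|,\qquad
\int_E(\phi\circ F)\,|\det\partial F|\le m_1\cdots m_a\int_{F(E)}\phi .
\end{equation}

If $f$ is a polynomial of degree at most $\ell$ in a Gaussian vector, hypercontractivity \citep[Chapter 5]{Janson} gives
\begin{equation}\label{hyper}
\|f\|_u\le(u-1)^{\ell/2}\|f\|_2,\qquad u\ge2.
\end{equation}
By Minkowski's inequality in $L^{u/2}$, this also holds for vector valued $f$.

We start with three propositions. The first says that few polynomials cannot locate a point of the ball accurately.

\begin{prop}\label{volume}
Let $1\le k<N$, let $Q:\R^N\to\R^k$ be a polynomial map of degree at most $m$, and let $g:\R^k\to\R^N$ be Borel. For $\tau>0$, the set $A=\{x\in\mathbb B^N:\|x-g(Q(x))\|<\tau\}$ satisfies
\[
\vol(A)\le(12m)^N(12m^2)^k\,\tau^{N-k}\,\omega_N .
\]
\end{prop}

\begin{proof}
\emph{Step 1: reduction to full rank.} Choose continuous functions converging to $g$ almost everywhere for the image under $Q$ of Lebesgue measure on $\mathbb B^N$. The inequality defining $A$ is strict, so by Fatou's lemma we may assume that $g$ is continuous. For the same reason it is then enough to treat the maps $Q(x)+t(x_1,\dots,x_k)$ for small $t>0$. Their leading $k\times k$ Jacobian minor is nonzero at the origin. We may therefore assume that
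\[
\mathcal J(x)=\det\{\partial Q(x)\,\partial Q(x)'\}^{1/2}>0\qquad\text{for almost every }x.
\]

\emph{Step 2: a volume in the cotangent bundle.} For $\eta\in\R^k$ put $\xi(x,\eta)=\partial Q(x)'\eta\in\R^N$. Define
\[
\Omega=\{(\eta,y)\in\R^k\times\R^k:\ Q(x)=y\text{ and }\|\xi(x,\eta)\|\le1\text{ for some }x\in\mathbb B^N\}.
\]
This set is closed, because $\mathbb B^N$ is compact. We claim that
\begin{equation}\label{phase}
\vol(\Omega)\le(4m)^N(12m)^k\omega_k^2 .
\end{equation}

Let $(\eta,y)\in\Omega$, with $y$ a regular value of $Q$, and let $z\in\mathbb B^N$. Minimize
\[
\|x-z\|^2+\|\xi(x,\eta)\|^2
\]
over the whole fibre $Q^{-1}(y)$, which is a nonempty closed submanifold of $\R^N$. The minimum is attained and is at most $4+1$. A minimizer therefore has $\|x\|\le4$ and $\|\xi\|\le3$. By Lagrange's rule there is $\mu\in\R^k$ such that
\[
z=Z(x,\eta,\mu):=x+\tfrac12\nabla_x\|\xi(x,\eta)\|^2+\partial Q(x)'\mu .
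\]
As polynomials in $(x,\eta,\mu)\in\R^{N+2k}$, the components of $\xi$ have degree at most $m$, and those of $Z$ have degree at most $2m$. Set
\[
E=\{(x,\eta,\mu):\|x\|\le4,\ \|\xi\|\le3,\ \|Z\|\le1\},\qquad\Psi=(Z,\eta,Q).
\]
By Sard's theorem, $\Psi(E)$ contains $\mathbb B^N\times\Omega$ up to a null set. Hence, by (\ref{area}),
\begin{equation}\label{cover}
\omega_N\vol(\Omega)\le\int_E|\det\partial\Psi| .
\end{equation}

The definition of $\xi$ says that $\sum_j\eta_j\,\mathrm dQ_j=\sum_i\xi_i\,\mathrm dx_i$, as differential forms on $\R^{N+2k}$. Exterior differentiation gives $\sum_j\mathrm d\eta_j\wedge\mathrm dQ_j=\sum_i\mathrm d\xi_i\wedge\mathrm dx_i$. Taking the $k$-th exterior power and dividing by $k!$, we obtain
\[
\bigwedge_{j=1}^k(\mathrm d\eta_j\wedge\mathrm dQ_j)=\sum_{|S|=k}\ \bigwedge_{i\in S}(\mathrm d\xi_i\wedge\mathrm dx_i),
\]
where $S$ runs over subsets of $\{1,\dots,N\}$. Multiply both sides by $\mathrm dZ_1\wedge\dots\wedge\mathrm dZ_N$. It follows that
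\[
|\det\partial\Psi|\le\sum_{|S|=k}|\det\partial\Psi_S|,\qquad\Psi_S=(Z,\xi_S,x_S).
\]
Each $\Psi_S$ maps $E$ into $\mathbb B^N\times3\mathbb B^k\times4\mathbb B^k$. So (\ref{area}) gives
\[
\int_E|\det\partial\Psi_S|\le(2m)^Nm^k\,12^k\,\omega_N\,\omega_k^2 .
\]
There are at most $2^N$ sets $S$. Together with (\ref{cover}), this proves (\ref{phase}).

\emph{Step 3: the volume of $A$.} Let $w(y)=\omega_k^{-1}\vol\{\eta:(\eta,y)\in\Omega\}$. By (\ref{phase}),
\[
\int_{\R^k}w\le(4m)^N(12m)^k\omega_k .
\]
If $x\in\mathbb B^N$ and $\mathcal J(x)>0$, the ellipsoid $\{\eta:\|\xi(x,\eta)\|\le1\}$ has volume $\omega_k/\mathcal J(x)$. It lies in the section of $\Omega$ at $y=Q(x)$. Using the Cauchy--Binet formula, we get
\[
1\le w(Q(x))\,\mathcal J(x)\le\sum_{|S|=k}w(Q(x))\,|\det\partial F_S(x)|,\qquad F_S(x)=(Q(x),x_{S^c}).
\]
The map $F_S$ sends $A$ into $\{(y,z):\|z-g(y)_{S^c}\|<\tau\}$. Integrating over $A$ and applying (\ref{area}),
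\[
\vol(A)\le2^Nm^k\,\omega_{N-k}\tau^{N-k}\int w\le(8m)^N(12m^2)^k\tau^{N-k}\,\omega_k\omega_{N-k}.
\]
Finally, $\omega_k\omega_{N-k}\le2^{N/2}\omega_N$, because $\mathbb B^k\times\mathbb B^{N-k}\subset\sqrt2\,\mathbb B^N$. Since $8\sqrt2<12$, the result follows.
\end{proof}

\begin{prop}\label{sphere}
Let $m\ge2$ and $N\ge1$, and let $U$ be uniform on the unit sphere of $\R^N$. For every polynomial map $P:\R^N\to\R^d$ of degree at most $m$ and every Borel $g:\R^d\to\R^N$,
\[
\PP\Bigl(\|U-g(P(U))\|<\frac1{12em}\Bigr)\le(400m^3)^{2d+1}e^{-N}.
\]
\end{prop}

\begin{proof}
Put $k=2d+1$ and $\tau=1/(12em)$. We may assume $N>k$, since otherwise the bound exceeds one. Multiply each homogeneous part of $P$ by a power of $\|x\|^2$ so that its degree becomes $m$ or $m-1$. This gives homogeneous maps $P_0$ and $P_1$, of degrees $m$ and $m-1$, with $P=P_0+P_1$ on the sphere.

The map $Q(x)=(P_0(x),P_1(x),\|x\|^2)$ has $k$ components and degree at most $m$. For $x\ne0$, it determines $\|x\|$ and
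\[
P(x/\|x\|)=\|x\|^{-m}P_0(x)+\|x\|^{1-m}P_1(x).
\]
So there is a Borel function $\tilde g$ with $\tilde g(Q(x))=\|x\|\,g(P(x/\|x\|))$ for $x\neq 0$. If a unit vector $v$ satisfies $\|v-g(P(v))\|<\tau$, then every $x=tv$ with $0<t\le1$ satisfies $\|x-\tilde g(Q(x))\|<\tau$. By Proposition \ref{volume}, the probability in question is at most
\[
(12m\tau)^N(12m^2/\tau)^k=e^{-N}(144e\,m^3)^k\le e^{-N}(400m^3)^k.\qedhere
\]
\end{proof}

The third proposition removes the dependence on the number of factors. If $P(\V)$ revealed a direction in which $\V$ is very large, it would locate a point on a random sphere of low dimension.

\begin{prop}\label{mean}
Let $P:\R^D\to\R^d$ be a polynomial map of degree at most $m$. For all $u\ge1$,
\[
\bigl\|\E(\V\mid P(\V))\bigr\|_u\le A_u:=Cm\sqrt{d\log(2m)+u}.
\]
\end{prop}

\begin{proof}
We may assume $m\ge2$, after adjusting $C$. Let $a(y)=\E(\V\mid P(\V)=y)$ be a Borel version of the conditional mean. Let $\theta(y)=a(y)/\|a(y)\|$, with a fixed unit vector where $a(y)=0$. Put $T=\langle\theta(P(\V)),\V\rangle$. Since $\|a(P(\V))\|=\E(T\mid P(\V))$, it is enough to bound $\|T_+\|_u$.

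Fix an integer $N\ge1$. Let $\Gamma$ be a $D\times N$ matrix of independent standard Gaussian variables, and let $U$ be uniform on the unit sphere of $\R^N$, independently of $\Gamma$. Given $U$, the vector $\Gamma U$ is standard Gaussian and is independent of $\Gamma(\mathrm{Id}-UU')$. We may thus take $\V=\Gamma U$. Then
\[
\Gamma'\theta(P(\Gamma U))=TU+W,\qquad W=(\mathrm{Id}-UU')\,\Gamma'\theta(P(\V)).
\]
Given $(U,\V)$, the vector $W$ has law $N(0,\mathrm{Id}-UU')$. It is orthogonal to $U$, and $\|W\|^2\le2N$ with conditional probability at least $1/2$.

Suppose that $T>47m\sqrt N$ and $\|W\|^2\le2N$. The angle between $U$ and $TU+W$ is then at most
\[
\frac{\|W\|}T<\frac{\sqrt2}{47m}<\frac1{12em}.
\]
Hence $\|U-g_\Gamma(P(\Gamma U))\|<1/(12em)$, where $g_\Gamma(y)$ is $\Gamma'\theta(y)$ divided by its norm, or zero if it vanishes. For fixed $\Gamma$, the map $x\mapsto P(\Gamma x)$ has degree at most $m$. Applying Proposition \ref{sphere} conditionally on $\Gamma$, we obtain
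\[
\PP(T>47m\sqrt N)\le2(400m^3)^{2d+1}e^{-N}\qquad\text{for every integer }N\ge1 .
\]

Let $N_0=\lceil\log\{2(400m^3)^{2d+1}\}\rceil\le Cd\log(2m)$. The last display shows that $T_+^2/(47m)^2$ is stochastically dominated by $N_0+1$ plus a standard exponential variable. Therefore $\|T_+\|_u^2\le\|T_+^2\|_u\le(47m)^2(N_0+1+u)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{decouple}]
Using an independent Brownian bridge, construct a standard Brownian motion $(B_t)_{0\le t\le1}$ in $\R^D$ with $B_1=\V$. Let $\mathcal F_t$ be its natural filtration. Put $Y=P(\V)$ and $\mathcal G_t=\mathcal F_t\vee\sigma(Y)$. For $t<1$ define
\[
v_t=\frac{\E(B_1-B_t\mid\mathcal G_t)}{1-t},
\]
taking a version that is a Borel function of $(t,B_t,Y)$.

Given $\mathcal F_t$, the vector $G=(B_1-B_t)/\sqrt{1-t}$ is standard Gaussian, and $Y=P(B_t+\sqrt{1-t}\,G)$ is a polynomial of degree at most $m$ in $G$. Proposition \ref{mean} is uniform in the coefficients, so it applies conditionally on $\mathcal F_t$. It gives
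\begin{equation}\label{drift}
\|v_t\|_u\le A_u(1-t)^{-1/2}.
\end{equation}

By the usual decomposition of the Brownian bridge,
\[
B_t-\int_0^t\frac{B_1-B_z}{1-z}\,\mathrm dz
\]
is a martingale for the filtration $\mathcal F_t\vee\sigma(B_1)$, which contains $\mathcal G_t$. The tower property then shows that
\[
\widetilde B_t=B_t-\int_0^tv_z\,\mathrm dz
\]
is a martingale for $\mathcal G_t$. By (\ref{drift}), the integral converges absolutely up to $t=1$. The martingale $\widetilde B$ is continuous, with quadratic covariation $t\,\mathrm{Id}$. By L\'evy's characterization it is a Brownian motion for $\mathcal G_t$. In particular, it is independent of $Y$, which is $\mathcal G_0$-measurable.

Set $\widetilde\V=\widetilde B_1$. By (\ref{drift}) and Minkowski's inequality, $\|\V-\widetilde\V\|_u\le2A_u$. This is (\ref{coupling}).

For (\ref{info}) we use the following consequence of Girsanov's theorem \citep[Proposition 1]{Lehec}. If an adapted drift $\int v_z\,\mathrm dz$ is added to a Brownian motion, the relative entropy of the resulting law with respect to Wiener measure is at most $\frac12\E\int\|v_z\|^2\,\mathrm dz$. Apply this on $[0,t]$, conditionally on $Y$, and average. By data processing and (\ref{drift}),
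\[
\MI(B_t;Y)\le\frac12\int_0^t\|v_z\|_2^2\,\mathrm dz\le\frac{A_2^2}2\log\frac1{1-t}.
\]
For $t=\rho^2$, the pair $(B_t/\rho,B_1)$ has the law of $(\V^\rho,\V)$. Since $A_2^2\le C\kappa_md$, this proves (\ref{info}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{count}]
Let $Y=\X[I]$. By H1, Theorem \ref{decouple} applies to $Y$. Take $\widetilde\V$ from that theorem and put $\Delta=\V-\widetilde\V$. The standardized components
\[
f_k(\V)=\langle\alpha^k,\X-\E\X\rangle/\sqrt{\lambda^k},\qquad k=1,\dots,p,
\]
are centred orthonormal polynomials of degree at most $m$. Define
\[
c_k(y)=\E(f_k(\V)\mid Y=y),\qquad W(y)=\sum_kc_k(y)^2 .
\]
Then $\sum_kR_k^2(I)=\E W(Y)$.

Let $F_y=W(y)^{-1/2}\sum_kc_k(y)f_k$, with $F_y=0$ if $W(y)=0$. For each $y$, this is a centred polynomial of degree at most $m$ and Gaussian $L^2$ norm at most one. Moreover, $\sqrt{W(Y)}=\E(F_Y(\V)\mid Y)$. Taylor's formula is exact:
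\[
F_Y(\V)=F_Y(\widetilde\V)+\sum_{j=1}^m\frac1{j!}\bigl\langle\nabla^jF_Y(\widetilde\V),\Delta^{\otimes j}\bigr\rangle .
\]
Given $Y$, the vector $\widetilde\V$ is standard Gaussian. So the first term has conditional mean zero, and the Hermite expansion of $F_Y$ gives
\[
\E\bigl(\|\nabla^jF_Y(\widetilde\V)\|^2\bigm|Y\bigr)\le m(m-1)\cdots(m-j+1)=j!\binom mj ,
\]
where tensors carry the Hilbert--Schmidt norm. Two applications of the Cauchy--Schwarz inequality yield
\[
W(Y)\le\Biggl[\sum_{j=1}^m\binom mj^{1/2}\Bigl\{\frac{\E(\|\Delta\|^{2j}\mid Y)}{j!}\Bigr\}^{1/2}\Biggr]^2
\le2^m\sum_{j=1}^m\frac{\E(\|\Delta\|^{2j}\mid Y)}{j!}.
\]
By (\ref{coupling}) with $u=2j$, and since $j!\ge(j/e)^j$,
\[
\frac{\E\|\Delta\|^{2j}}{j!}\le\Bigl\{Cm^2\,\frac{d\log(2m)+2j}j\Bigr\}^j\le(C_1\kappa_md)^j
\]
for a universal $C_1$, which we choose so that $C_1\kappa_m\ge2$. Summing, $\E W(Y)\le2^{m+1}(C_1\kappa_md)^m$. This proves (\ref{main}) with $C_0=4C_1$.

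The numbers $R_k^2(I)$ lie in $[0,1]$ and add up to at most $K$. Hence $\sum_k\lambda^kR_k^2(I)\le\sum_{k\le\min(K,p)}\lambda^k$, and the bound for $L_d^*$ follows from (\ref{loss}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{random}]
Assume without loss of generality that $\X=F(\V)$ is centred. Write $\sigma_i^2=\Var(X[i])$ and $\pi_i=\sigma_i^2/\tr\Sigma$. Note that H2 forces $b\ge1$. Let $L_P$ be the first term on the right of (\ref{features}), so that $L_P\le\tr\Sigma$.

\emph{Step 1: replacing $P(\V)$ by a variable with little information.} Put
\[
\rho=1-\frac{\varepsilon^2}{72mb^2},\qquad Z=P(\V^\rho).
\]
By H2 and the Hermite expansion of the maps $Q_i$,
\[
\E\|F(\V)-F(\V^\rho)\|^2\le2(1-\rho^m)\,b^2\tr\Sigma\le\frac{\varepsilon^2}{36}\tr\Sigma .
\]
The vector $F(\V^\rho)$ can be predicted from $Z$ with mean squared error $L_P$. By the triangle inequality,
\begin{equation}\label{proxy}
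\E\|\X-\E(\X\mid Z)\|^2\le\Bigl(\sqrt{L_P}+\frac\varepsilon6\sqrt{\tr\Sigma}\Bigr)^2\le L_P+\frac\varepsilon2\tr\Sigma .
\end{equation}
The pair $(\V,\V^\rho)$ is exchangeable, so (\ref{info}) gives
\[
H:=\MI(\X;Z)\le\MI(\V;P(\V^\rho))\le C_{m,s,b}\,d\log(2/\varepsilon).
\]

\emph{Step 2: the chain rule.} Let $i_1,\dots,i_r$ be the indices drawn, and let $J_t=\{i_1,\dots,i_t\}$, with $J_0$ empty. For a fixed set $J$ write $\iota(i,J)=\MI(X[i];Z\mid\X[J])$. For every sequence of indices,
\[
\sum_{t=0}^{r-1}\iota(i_{t+1},J_t)=\MI(\X[J_r];Z)\le H.
\]
Averaging over the indices, we find a nonrandom $t<r$ such that
\begin{equation}\label{pin}
\E\sum_i\pi_i\,\iota(i,J_t)\le H/r .
\end{equation}

\emph{Step 3: from information to variance.} For an independent copy $\V^*$ and $u\ge2$, H2 and (\ref{hyper}) give
\[
\|X[i]\|_u\le\|Q_i(\V)-Q_i(\V^*)\|_u\le2b\,u^{m/2}\sigma_i .
\]
Let $M=2eb\,u^{m/2}$, and let $\bar X[i]$ be $X[i]$ clipped to $[-M\sigma_i,M\sigma_i]$. Taking $u=C_{m,b}\log(2/\varepsilon)$ with a large enough constant,
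\[
\E(X[i]-\bar X[i])^2\le\frac{\E|X[i]|^u}{(M\sigma_i)^{u-2}}\le4b^2u^me^{2-u}\sigma_i^2\le\frac\varepsilon8\sigma_i^2 .
\]

Fix $J$. The operator $\Pi f=\E(f\mid\X[J],Z)-\E(f\mid\X[J])$ is an orthogonal projection in $L^2$. Pinsker's inequality, applied to the two conditional laws of $X[i]$, gives $\E(\Pi\bar X[i])^2\le2M^2\sigma_i^2\,\iota(i,J)$. Consequently,
\[
\E(\Pi X[i])^2\le\sigma_i^2\{4M^2\iota(i,J)+\varepsilon/4\}.
\]
By Pythagoras' theorem,
\[
L(J)=\E\|\X-\E(\X\mid\X[J],Z)\|^2+\sum_i\E(\Pi X[i])^2 ,
\]
and the first term is at most the right side of (\ref{proxy}). The loss decreases as the subset grows, so (\ref{pin}) yields
\[
\E L(J_r)\le\E L(J_t)\le L_P+\Bigl(\frac{3\varepsilon}4+\frac{4M^2H}r\Bigr)\tr\Sigma .
\]
Since $M^2H\le C_{m,s,b}\,d\log^{m+1}(2/\varepsilon)$, the assumed bound on $r$ gives (\ref{features}).

For the last assertion, let $I$ attain $L_d^*$ and take $P=(Q_i,\,i\in I)$, padded with zeros if necessary. Then $\X[I]$ is a function of $P(\V)$, so $L_P\le L_d^*$.
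\end{proof}

\begin{proof}[Proof of Theorem \ref{empirical}]
The first inequality holds because the conditional expectation is the best predictor. If $r\ge p$, we take $\hat g$ to be the identity and there is nothing to prove. Assume $r<p$, and put $\gamma=\varepsilon/5$.

We use Theorem 3.1 of \citet{Oliveira}. Let $\zeta\in\R^a$ be a random vector such that $\{\E(v'\zeta)^4\}^{1/2}\le h\,\E(v'\zeta)^2$ for all $v$, with $h>1$. For $n$ independent copies, with probability at least $1-\delta_0$,
\[
\frac1n\sum_{j=1}^n(v'\zeta_j)^2\ge\Bigl(1-Ch\sqrt{\frac{a+2\log(2/\delta_0)}n}\Bigr)\E(v'\zeta)^2\qquad\text{for all }v.
\]
Apply this to $\zeta=(1,\X[S])$ for each of the at most $p^{r+1}$ sets with $|S|=r+1$, taking $\delta_0=\delta/(2p^{r+1})$. By (\ref{hyper}) we may take $h=3^m$. For $n$ as in the theorem, the following holds with probability at least $1-\delta/2$: every affine function of at most $r+1$ variables has empirical second moment at least $1-\gamma$ times its true second moment. Each coordinate of the fitted residual is such a function. On this event,
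\begin{equation}\label{general}
\E\bigl(\|\X-\hat g(\X[\hat J])\|^2\bigm|\X_1,\dots,\X_n\bigr)\le\frac1{1-\gamma}\cdot\frac1n\sum_{j=1}^n\|\X_j-\hat g(\X_j[\hat J])\|^2 .
\end{equation}

Next, put
\[
\Lambda=\sum_{k>K}\lambda^k,\qquad\hat\Lambda=\frac1n\sum_{j=1}^n\sum_{k>K}\langle\alpha^k,\X_j-\E\X\rangle^2 .
\]
The best rank $K$ approximation of the centred data matrix has squared error at most $n\hat\Lambda$. Indeed, one can project its rows on $\alpha^1,\dots,\alpha^K$, and centring at the sample mean only lowers the sum of squares. Our choice of $r$ gives $(r+1)/(r+1-K)\le1+\gamma$. By the theorem of Guruswami and Sinop, the average on the right of (\ref{general}) is at most $(1+\gamma)\hat\Lambda$.

The difference $\hat\Lambda-\Lambda$ is a centred polynomial of degree at most $2m$ in the factors of all $n$ observations. By independence and (\ref{hyper}), its $L^2$ norm is at most $3^m\Lambda/\sqrt n$. Apply (\ref{hyper}) and Markov's inequality with $u=2+\log(2/\delta)$. With probability at least $1-\delta/2$,
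\[
\hat\Lambda-\Lambda\le e\,(u-1)^m3^m\Lambda/\sqrt n\le\gamma\Lambda .
\]
On the intersection of the two events, the left side of (\ref{general}) is at most
\[
\frac{(1+\gamma)^2}{1-\gamma}\,\Lambda\le(1+\varepsilon)\Lambda .
\]
Theorem \ref{count} gives $\Lambda\le L_d^*$, which completes the proof.
\end{proof}

\end{document}
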